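# How Well Can a Dicey Situation Be Handled? A 5/6 Barrier for Destructive Object Handling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Destructive Object Handling (DOH) problem of Nithyanand, Toohill and Johnson, objects are allocated to handlers, and an object that fails takes its handler's whole load with it. Those authors gave an FPTAS for a constant number of handlers. They left open whether arbitrarily good approximations exist in general, and whether the problem is hard when all objects have the same value.

We settle both questions, using the recently proved Unique Games Theorem. DOH is NP-hard to approximate within $5/6+\epsilon$. This holds for *polarized* instances, in which each object either fails with probability at least $1/2$ on every handler, or has only the survival probabilities $0$ and $1$. For polarized instances the bound is within $0.005$ of the truth, since we give a $(2(\sqrt2-1)-\epsilon)$-approximation. If their handlers also form at most six fleets, in a sense defined below, then $5/6$ is the exact threshold. With identical values, DOH is NP-hard to approximate within $0.9451$, even if every nonzero survival probability is arbitrarily close to $1$.

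## 1 Introduction

Suppose a depot has two trucks and two ships. One unstable shell must travel by truck and another by ship. Each shell will almost surely destroy its carrier, but is so valuable that sending it is worth one unit in expectation. There are also four harmless crates of unit value, one for each truck–ship pair, and a crate may use either carrier of its pair. However the shells are placed, one crate has to ride with a shell, so about five of the six units arrive. We show that this loss of one sixth is also a computational barrier.

**Problem 1.** *Destructive Object Handling* [1]. There are $n$ objects with values $v_j\ge 0$, and $k$ handlers. Object $j$ does not self-destruct on handler $i$ with probability $p_{ij}\in[0,1]$. Partition the objects into $S_1,\dots,S_k$ so as to maximize
$$ES=\sum_{i=1}^k P_iV_i,\qquad P_i=\prod_{j\in S_i}p_{ij},\qquad V_i=\sum_{j\in S_i}v_j .$$

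Handler $i$ *accepts* object $j$ if $p_{ij}>0$. An object is *inert* if $p_{ij}\in\{0,1\}$ for all $i$, and *volatile* if $p_{ij}\le 1/2$ for all $i$. An instance is *polarized* if every object is inert or volatile. It has *$m$ fleets* if its handlers come partitioned into $m$ classes, possibly empty, and no inert object is accepted by two handlers of one class. The depot is a polarized instance with two fleets.

| Instances | NP-hard above | Achievable up to $\epsilon$ |
|---|---|---|
| General | $5/6$ | not studied here |
| Polarized | $5/6\approx0.8333$ | $2(\sqrt2-1)\approx0.8284$ |
| Polarized, two to six fleets | $5/6$ | $5/6$ |
| Polarized, two fleets, $p_{ij}\in\{0,p,1\}$, $0<p\le\frac12$ | $\frac{5-p}{6-2p}$ | $\frac{5-p}{6-2p}$ |
| Identical values | $\frac{9+e^{1/3}}{11}<0.9451$ | not studied here |

*Table 1: Summary of results. The hardness column uses the Unique Games Theorem [2].*

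### 1.1 Contributions and Organization

Section 2 proves the $5/6$ bound. Its main tool is a decoupling lemma. We place handlers on hypercubes and let each dangerous object move along at most one edge. Unless the underlying game has a good labeling, no allocation can then usefully coordinate the loads of the two handlers that share an inert object. The lemma allows any finite set of loads and any bounded payoff.

Section 3 gives the algorithms in Table 1. Section 4 applies the lemma to identical values, the entry marked open in the summary table of [1]. It also derives improved hardness for two classical allocation problems.

### 1.2 Related Work

Nithyanand, Toohill and Johnson [1] prove weak NP-completeness and give an FPTAS for constant $k$. For arbitrary $k$ they obtain the factor $(1-\epsilon)(c-1)/k$, for any constant $c$. The same objective occurs in the all-or-nothing subset problem of Goldberg and Rudolf [3]. It also occurs in the pooled testing problem of Finster et al. [4], which has identical handlers, a cap on set sizes and optional allocation. Finster et al. exclude an FPTAS for their problem and give constant-factor algorithms. We know of no published constant-factor hardness for DOH.

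The closest reduction is Viswanathan's [5]. He shows Unique Games hardness of $129/145$ for the generalized assignment problem, improving the factor $10/11$ of Chakrabarty and Goel [6], and of $227/243$ for budgeted allocation. In his construction the agents are points of a long code, large goods mark a function on it, and small goods test that function. We keep this layout. What we add is the confinement of large objects to Hamming balls of radius one, and the analysis that exploits it.

Our test distribution is the negatively correlated noise of Khot, Kindler, Mossel and O'Donnell [7]. Applying hypercontractivity to derivatives goes back to Kahn, Kalai and Linial [8]. Our algorithms use the pipage rounding of Ageev and Sviridenko [9]. The constants $5/6$ and $2(\sqrt2-1)$ have both appeared as integrality gaps of the configuration LP for budgeted allocation [6, 10], and the depot is a gap example of that kind.

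## 2 Complexity of Approximating DOH Problems

A *unique game* consists of a bipartite graph $(U,W,E)$ and a permutation $\pi_e$ of $[R]$ for each edge $e$. We assume there are no isolated vertices. A labeling of the vertices by $[R]$ satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to that of $w$. The *value* of the game is the largest fraction of edges satisfied by a labeling. The following statement was conjectured by Khot [11] and is proved in a 2026 preprint.

**Unique Games Theorem** [2, Theorem 1.1]. *For every $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\delta$ from those of value at most $\delta$.*

We use standard Fourier notation [12] on $\{\pm1\}^R$ with the uniform measure, writing $f=\sum_S\hat f(S)\chi_S$. Fix a rational $\sigma\in(0,1)$ and put $\rho=\sigma^2$. A *noisy copy* of a point is obtained by flipping each coordinate independently with probability $(1-\sigma)/2$. Averaging over noisy copies is the operator $Tf=\sum_S\sigma^{|S|}\hat f(S)\chi_S$. With $x^\ell$ denoting $x$ flipped at $\ell$, let
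$$D_\ell f(x)=\tfrac12\bigl(f(x)-f(x^\ell)\bigr)=\sum_{S\ni\ell}\hat f(S)\chi_S(x).$$
The operators $D_\ell$ and $T$ commute. The hypercontractive inequality [12, Chapter 9] states that
$$\|Tf\|_r\le\|f\|_2\qquad\text{for } r=1+1/\rho>2. \tag{1}$$

### 2.1 Handlers and Loadings

Given a unique game, create a handler $(u,x,b)$ for every $u\in U\cup W$, $x\in\{\pm1\}^R$ and $b\in\{\pm1\}$. The two sides of the game will be the two fleets. A *test pair* $(h,h')$ is drawn as follows:

- Pick an edge $e=(u,w)$ and a point $z\in\{\pm1\}^R$ uniformly. Define $z'$ by $z'_{\pi_e(\ell)}=-z_\ell$.
- Let $x$ and $y$ be independent noisy copies of $z$ and $z'$, and let $b,b'$ be independent uniform signs.
- Output $h=(u,x,b)$ and $h'=(w,y,b')$.

Each handler of a vertex $u$ belongs to the test pair with probability $\mu_u=\deg(u)/(|E|2^{R+1})$.

A *site* is a pair $(u,x)$. Its *nearby* handlers are those $(u,x',b)$ in which $x'$ differs from $x$ in at most one coordinate.

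**Definition 1.** Let each site distribute at most one unit of divisible mass among its nearby handlers, and let $t(h)$ be the total mass received by $h$. Any function $t$ that arises in this way is a *loading*.

If $t$ is a loading and $0\le t'\le t$, then $t'$ is also a loading.

**Lemma 1.** *Suppose the game has value at least $1-\delta$. Then the sites can be matched one-to-one to nearby handlers so that exactly one handler of the test pair is matched with probability at least $(1-\delta)(1+\rho)/2$.*

*Proof.* Take an optimal labeling, and let $\ell$ be the label of $u$. Match $(u,x)$ to $(u,x',x_\ell)$, where $x'$ is $x$ with coordinate $\ell$ set to $1$. This is a bijection from the sites of $u$ to its handlers with $x'_\ell=1$. On a satisfied edge, $x_\ell$ and $y_{\pi_e(\ell)}$ have correlation $-\rho$, so they differ with probability $(1+\rho)/2$. ∎

If mass could move anywhere in a cube, then loading the points with a majority of $1$s would do nearly as well in every game. The next lemma shows that short moves rule out all such strategies.

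**Lemma 2 (Decoupling).** *Let $\mathcal T\subset[0,\infty)$ be a finite set containing $0$, and let $\Phi:\mathcal T^2\to[0,2]$. Let $\Phi^*$ be the maximum of $\mathbb E\,\Phi(A,B)$ over independent $\mathcal T$-valued random variables with $\mathbb EA,\mathbb EB\le1/2$. For every $\epsilon>0$ there is a $\delta>0$, depending only on $\sigma$, $\mathcal T$ and $\epsilon$, with the following property. If the game has value at most $\delta$, then every loading $t$ with values in $\mathcal T$ satisfies*
$$\mathbb E\,\Phi\bigl(t(h),t(h')\bigr)\le\Phi^*+\epsilon .$$

*Proof.* For $a\in\mathcal T$, let $f_{u,a}(x)$ be the fraction of the two signs $b$ for which $t(u,x,b)=a$. These functions are nonnegative and sum to $1$, so $\sum_a\|f_{u,a}\|_2^2\le1$. Put
$$I_u(\ell)=\sum_{a}\sum_{S\ni\ell}\rho^{|S|}\hat f_{u,a}(S)^2,\qquad C=\frac1{1-\rho}.$$
Since $s\rho^s\le C$ for every integer $s\ge0$, we have $\sum_\ell I_u(\ell)\le C$. For a parameter $\tau\in(0,1)$, define
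$$J_u=\{\ell:I_u(\ell)\ge\tau\}\ \subseteq\ L_u=\{\ell:I_u(\ell)\ge\tau^2\}.$$
Then $|J_u|\le C/\tau$ and $|L_u|\le C/\tau^2$.

Let $Q_u$ be the operator that averages over the coordinates in $J_u$ and then applies $T$. It is self-adjoint, and it preserves constants and nonnegativity. Hence the numbers $g_{u,a}(z)=Q_uf_{u,a}(z)$, for $a\in\mathcal T$, form a probability distribution. We call it the *local law* at $(u,z)$ and denote its mean by $m_u(z)$. Let $\psi_u=\max(m_u-\frac12,0)$.

*Step 1: local means barely exceed $1/2$.* Fix $u$, and let $\bar t(x)=\sum_a af_{u,a}(x)$ be the average load of the two handlers at $x$. Then $m_u=Q_u\bar t$. Put $\phi=T\psi_u\ge0$. Since $\psi_u$ does not depend on the coordinates in $J_u$, we also have $\phi=Q_u\psi_u$. Therefore
$$\|\psi_u\|_2^2=\langle m_u-\tfrac12,\psi_u\rangle=\langle\bar t-\tfrac12,\phi\rangle .$$
Each site sends at most one unit, over distance at most one, and $\phi\ge0$. So
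$$\sum_{x,b}t(u,x,b)\phi(x)\le\sum_x\Bigl(\phi(x)+2\max_\ell|D_\ell\phi(x)|\Bigr).$$
Dividing by $2^{R+1}$ and using the previous identity gives
$$\|\psi_u\|_2^2\le\mathbb E\max_\ell|D_\ell\phi|\le\Bigl(\sum_\ell\|D_\ell\phi\|_r^r\Bigr)^{1/r}. \tag{2}$$
By (1), and because $\psi_u$ is a $1$-Lipschitz function of $m_u$,
$$\|D_\ell\phi\|_r\le\|D_\ell\psi_u\|_2\le\|D_\ell m_u\|_2 .$$
The right side vanishes for $\ell\in J_u$. For $\ell\notin J_u$, Cauchy–Schwarz gives $\|D_\ell m_u\|_2^2\le\Gamma I_u(\ell)$, where $\Gamma=\sum_{a\in\mathcal T}a^2$, and here $I_u(\ell)<\tau$. The sum in (2) is thus at most $\Gamma^{r/2}C\tau^{r/2-1}$. Hence
$$\mathbb E\,\psi_u\le\|\psi_u\|_2\le\gamma:=\Gamma^{1/4}\bigl(C\tau^{r/2-1}\bigr)^{1/(2r)} . \tag{3}$$
Since $r>2$, we have $\gamma\to0$ as $\tau\to0$.

*Step 2: on most edges, the loads behave like independent draws from local laws.* Call $e=(u,w)$ *bad* if $\pi_e(L_u)$ meets $L_w$. Label each vertex by a uniform element of its list $L$, or arbitrarily if the list is empty. A bad edge is then satisfied with probability at least $\tau^4/C^2$. So at most a $\delta C^2/\tau^4$ fraction of the edges are bad.

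Fix an edge $e=(u,w)$ that is not bad, and rename the coordinates at $w$ so that $\pi_e$ is the identity. Then
$$\Pr[t(h)=a,\ t(h')=a'\mid e]=\sum_S(-\rho)^{|S|}\hat f_{u,a}(S)\hat f_{w,a'}(S).$$
The quantity $\mathbb E_z[g_{u,a}(z)g_{w,a'}(-z)]$ equals the same sum restricted to the sets $S$ that avoid $J_u\cup J_w$.

Every $\ell\in J_u$ lies outside $L_w$. By Cauchy–Schwarz, the terms in which $S$ meets $J_u$ have total absolute value at most
$$\|f_{u,a}\|_2\Bigl(\sum_{\ell\in J_u}I_w(\ell)\Bigr)^{1/2}\le\sqrt{C\tau}.$$
The same bound holds for the terms in which $S$ meets $J_w$. Let $A_z$ and $B_z$ be independent draws from the local laws at $(u,z)$ and $(w,-z)$. Summing over $a$ and $a'$, we obtain
$$\mathbb E[\Phi(t(h),t(h'))\mid e]\le\mathbb E_z\,\mathbb E\,\Phi(A_z,B_z)+4|\mathcal T|^2\sqrt{C\tau}. \tag{4}$$

*Step 3: correcting the means.* If $m_u(z)>1/2$, reset $A_z$ to $0$ with probability $\psi_u(z)/m_u(z)\le2\psi_u(z)$. Treat $B_z$ in the same way, independently. The resulting variables are independent and have means at most $1/2$. Hence
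$$\mathbb E\,\Phi(A_z,B_z)\le\Phi^*+4\psi_u(z)+4\psi_w(-z).$$
Combining this with (3), (4) and the bound on bad edges gives
$$\mathbb E\,\Phi(t(h),t(h'))\le\Phi^*+8\gamma+4|\mathcal T|^2\sqrt{C\tau}+2\delta C^2/\tau^4 .$$
Choose first $\tau$ and then $\delta$ so that the error terms sum to at most $\epsilon$. Neither choice depends on $R$. ∎

### 2.2 The 5/6 Barrier

**Theorem 1.** *Fix a rational $p\in(0,1/2]$ and $\epsilon>0$. It is NP-hard to approximate DOH within $\frac{5-p}{6-2p}+\epsilon$, even on polarized instances with two fleets and $p_{ij}\in\{0,p,1\}$. Consequently, it is NP-hard to approximate polarized two-fleet instances within $5/6+\epsilon$.*

*Proof.* We reduce from the Unique Games Theorem. Take the handlers of Section 2.1 and create the following objects:

- For each possible test pair, an inert object accepted by just those two handlers. Its value is the probability of the pair.
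- For each site $(u,x)$, a volatile object of value $(1-p)\mu_u/(2p)$. Its survival probability is $p$ on nearby handlers and $0$ elsewhere.

Since $\sigma$ and $R$ are constants, this takes polynomial time. For $a,a'\in\mathcal T=\{0,1\}$, let
$$\Phi(a,a')=1+(1-p)\Bigl(\frac{a+a'}2-aa'\Bigr).$$

Given any allocation, set $t(h)=1$ if $h$ holds a volatile object that it accepts, and $t(h)=0$ otherwise. This is a loading. We have $sp^s\le p$ for all integers $s\ge1$, so the volatile objects on a handler $h$ of $u$ contribute at most $t(h)(1-p)\mu_u/2$. The inert object of $(h,h')$ survives with probability at most $1-(1-p)t(h)t(h')$. Summing over all objects,
$$ES\le\mathbb E\,\Phi(t(h),t(h')). \tag{5}$$

Suppose the game has value at least $1-\delta$. Place the volatile objects according to Lemma 1, and put each inert object on the safer of its two handlers. Then (5) is an equality, so
$$ES\ge(1-\delta)\cdot\frac{1+\rho}2\cdot\frac{3-p}2 .$$

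Suppose instead that the game has value at most $\delta$. For independent $A,B$ with means $x,y\le1/2$,
$$\mathbb E\Bigl[\frac{A+B}2-AB\Bigr]=\frac14-\Bigl(\frac12-x\Bigr)\Bigl(\frac12-y\Bigr)\le\frac14 .$$
Hence $\Phi^*\le(5-p)/4$. By Lemma 2, for any $\epsilon'>0$ and all sufficiently small $\delta$, every allocation has $ES\le(5-p)/4+\epsilon'$.

Choose $\sigma$ close to $1$ and $\epsilon'$ small, then $\delta$ small, and finally $R$. The ratio of the two bounds falls below $\frac{5-p}{6-2p}+\epsilon$. Taking $p$ small gives the last assertion. ∎

## 3 Matching and Nearly Matching Approximations

The algorithm first matches volatile objects to handlers. It then *clears* some handlers, removing their volatile objects to make room for inert ones. With six fleets, it rolls a die and clears the fleet that comes up.

| Case | Polarized instances | $\alpha$ | Clearing rule |
|---|---|---|---|
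| (a) | all | $2(\sqrt2-1)$ | each handler independently, with probability $1-\alpha$ |
| (b) | six fleets | $5/6$ | one uniformly random fleet |
| (c) | two fleets, $p_{ij}\in\{0,p,1\}$, $0<p\le\frac12$ | $\frac{5-p}{6-2p}$ | each fleet with probability $1-\alpha$, never both |

Set aside the objects that no handler accepts. Let $z$ be a fractional matching between volatile objects and handlers that accept them. For $\theta\in(0,1]$, put
$$c_i=\sum_jz_{ij},\qquad x_i(\theta)=1-\sum_{j:\,p_{ij}<\theta}z_{ij}.$$
For integral $z$, the number $x_i(\theta)$ indicates whether $P_i\ge\theta$. For an inert object $j$, let $N_j$ be the set of handlers that accept it, and define
$$X_j(\theta)=\min\Bigl(1,\sum_{i\in N_j}x_i(\theta)\Bigr),\qquad Y_j(z)=\int_0^1X_j(\theta)\,d\theta .$$
Our relaxation maximizes
$$LP(z)=\sum_{j\text{ volatile}}\sum_iv_jp_{ij}z_{ij}+\sum_{j\text{ inert}}v_jY_j(z).$$
The integrands change only at the values $p_{ij}$, so this is a linear program of polynomial size.

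> **Algorithm 1: Polarized DOH**
> 1. If $k<1/\epsilon$, run the FPTAS of [1] and stop. (Its trimming step is given one extra interval per coordinate, for the value $0$.)
> 2. Compute a maximizer $z^*$ of $LP$.
> 3. Round $z^*$ to a matching without decreasing the potential $H$ defined below.
> 4. Apply the clearing rule, derandomized as described below.
> 5. Put each inert object on an accepting handler with the largest $P_i$.
> 6. Put all remaining objects on the handler with the smallest $P_iV_i$.

Step 6 uses the sacrificial handler of [1].

**Theorem 2.** *In each of the cases (a), (b) and (c), and for every fixed $\epsilon>0$, Algorithm 1 is a deterministic polynomial-time $(\alpha-\epsilon)$-approximation.*

*Proof.* We may assume $k\ge1/\epsilon$, so that Step 6 loses at most an $\epsilon$ fraction. It suffices to show that the partial allocation after Step 5 is worth at least $\alpha\cdot OPT$.

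*The relaxation.* Take an optimal allocation and empty every handler with $P_i=0$. While some handler has two or more volatile objects, discard the least valuable of them. This at most halves $V_i$ and at least doubles $P_i$. The remaining volatile objects form a matching $z$, and $Y_j(z)=\max_{i\in N_j}P_i$ for every inert $j$. Thus $LP(z^*)\ge OPT$.

*The potential.* Fix an inert object $j$. Let $d=|N_j|$, and let $\kappa$ be the probability that no handler in $N_j$ is cleared. Put
$$G_j(z)=1-\kappa\prod_{i\in N_j}c_i .$$
For integral $z$, this is the probability that some handler in $N_j$ has no volatile object after clearing. Let $X$ be the value of $X_j(1)$ at $z^*$. The AM–GM inequality gives
$$G_j(z^*)\ge g(X):=1-\kappa(1-X/d)^d,$$
and $g$ is concave on $[0,1]$. At $z^*$ we also have $X_j(\theta)=X$ for all $\theta>1/2$, so $Y_j(z^*)\le(1+X)/2$.

We now choose a function $H_j$ with two properties:

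1. For integral $z$, $H_j(z)$ is at most the expected survival probability of $j$ after Steps 4 and 5.
2. $H_j(z^*)\ge\alpha Y_j(z^*)$.

*If $d=1$,* take $H_j=Y_j$, which is affine in $z$. Both properties hold, because clearing never lowers $P_i$.

*If $d\ge3$,* we are in case (a) or (b). Take $H_j=G_j$. By concavity it suffices to check that $g(0)\ge\alpha/2$ and $g(1)\ge\alpha$, that is,
$$\kappa\le1-\alpha/2\qquad\text{and}\qquad\kappa(1-1/d)^d\le1-\alpha .$$

- In case (a), $\kappa=\alpha^d<0.569<1-\alpha/2$. The second expression is below $0.169$ for $d=3$, below $0.150$ for $d=4$, and below $\alpha^5/e<0.144$ for $d\ge5$. Meanwhile $1-\alpha>0.171$.
- In case (b), $\kappa=1-d/6\le1/2$. The second expression is $4/27$ for $d=3$ and at most $1/(3e)$ for $4\le d\le 6$. Both are below $1/6$.

*If $d=2$ in case (a) or (b),* then $\kappa=4(1-\alpha)$. Thus $g(0)=4\alpha-3$ and $g(1)=\alpha$. At $X_0=2-\sqrt2$ we have $g(X_0)=2\alpha-1$. Each of the inequalities
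$$g(X_0)\ge\alpha(1+X_0)/2,\qquad g(X_0)\ge\alpha X_0+(1-\alpha) \tag{6}$$
is equivalent to $\alpha(1+\sqrt2)\ge2$, which holds in both cases.

For $X\ge X_0$, take $H_j=G_j$. Concavity and (6) give $g(X)\ge\alpha(1+X)/2$, as required.

For $X<X_0$, write $N_j=\{i,i'\}$ and take
$$H_j=\frac12G_j+\int_0^{1/2}\Bigl(1-\kappa+\kappa\,\frac{x_i(\theta)+x_{i'}(\theta)}2\Bigr)d\theta .$$
For integral $z$, both $G_j$ and the integrand are at most the probability that $\max(P_i,P_{i'})\ge\theta$ after clearing. This gives the first property.

Since $\kappa/2<\alpha$, the integrand at $z^*$ is at least
$$1-\kappa+\tfrac\kappa2X_j(\theta)\ \ge\ \alpha X_j(\theta)+1-\tfrac\kappa2-\alpha\ =\ \alpha X_j(\theta)-(1-\alpha).$$
Since $\alpha\ge4/5$, we have $g(0)\ge1-\alpha$. Concavity and (6) then give $G_j(z^*)\ge\alpha X+(1-\alpha)$. The two terms $\pm(1-\alpha)/2$ cancel in $H_j(z^*)$, which gives the second property.

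*If $d=2$ in case (c),* then every $P_i$ is at least $p$. We have $Y_j(z^*)=p+(1-p)X$ and $\kappa=2\alpha-1=4/(6-2p)$. Take $H_j=p+(1-p)G_j$. The concave function $p+(1-p)g(X)$ is at least $p$ at $X=0$ and equals $\alpha$ at $X=1$. So both properties hold.

Now define
$$H(z)=\alpha\sum_{j\text{ volatile}}\sum_iv_jp_{ij}z_{ij}+\sum_{j\text{ inert}}v_jH_j(z).$$
Then $H(z^*)\ge\alpha\cdot OPT$. Each handler is cleared with probability $1-\alpha$, so for integral $z$ the expected value after Step 5 is at least $H(z)$.

*The rounding.* In the bipartite graph of fractional entries of $z$, take a cycle, or a maximal path if there is no cycle. Add $\lambda$ and $-\lambda$ alternately along it. An endpoint of such a path has no other nonzero entry. So $z$ remains a fractional matching for all $\lambda$ in an interval around $0$, and at each end of this interval a further entry becomes integral.

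Only the endpoints of a path change their $c_i$. If both endpoints are handlers, the path has even length and they change in opposite directions. Every product $\prod_{i\in N_j}c_i$ is therefore concave in $\lambda$, so $H$ is convex in $\lambda$. Moving to the better end of the interval does not decrease $H$. After at most $nk$ such steps, $z$ is integral.

Finally, in cases (b) and (c) we try every outcome of the clearing rule. In case (a) we use the method of conditional expectations, computing each $\mathbb E\max_{i\in N_j}P_i$ from the independent two-valued variables $P_i$. ∎

**Corollary 1.** *Unless P = NP, the supremum of the polynomial-time approximation ratios lies in $[2(\sqrt2-1),\,5/6]$ in case (a). It equals $5/6$ in case (b), and $\frac{5-p}{6-2p}$ in case (c) for each fixed rational $p$.*

## 4 Special Cases and Related Problems

### 4.1 The Case of Identical Values

Theorem 1 uses objects that are both very valuable and very dangerous. Neither feature is needed for a constant gap. We replace each volatile object by a crowd of slightly risky ones. A crowd can be split, so we now need Lemma 2 with many load levels.

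**Theorem 3.** *Fix $\epsilon,\eta>0$. It is NP-hard to approximate DOH within $\frac{9+e^{1/3}}{11}+\epsilon$, even if all $v_j=1$ and every $p_{ij}$ is either $0$ or at least $1-\eta$. Moreover, the probabilities may be taken to have polynomially bounded numerators and denominators.*

*Proof.* We again reduce from the Unique Games Theorem. Let $F(a)=ae^{-a}$. This function has maximum $1/e$ at $a=1$, and it is increasing, concave and $1$-Lipschitz on $[0,1]$. Fix a rational $\beta$ with $0<\beta\le eF(1/3)<1$.

Let $N=N_0|E|$ and $K_u=\beta N\mu_u$. Choose the constant $N_0$, after $\sigma$, $\beta$ and $R$, so that two conditions hold. First, $N$ times the probability of each test pair is an integer. Second, each $K_u$ is a multiple of $3$ and exceeds a prescribed constant $K\ge1/\eta$. Create the following objects, all of value $1$:

- For each test pair, $N\Pr[(h,h')]$ inert objects accepted by just $h$ and $h'$.
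- For each site $(u,x)$, a crowd of $2K_u/3$ objects. Their survival probability is $1-1/K_u$ on nearby handlers and $0$ elsewhere.

The instance has polynomial size, and all its numbers are polynomially bounded.

Suppose the game has value at least $1-\delta$. Send each crowd to the handler given by Lemma 1, and each inert object to the safer of its two handlers. Since $\sum_{u\in U\cup W}2^R\mu_u=1$, there are $2\beta N/3$ crowd objects in total. A crowd of $u$ survives with probability $(1-1/K_u)^{2K_u/3}\ge(1-1/K)^{2K/3}$. Hence
$$\frac{ES}N\ge(1-\delta)\frac{1+\rho}2+\frac{2\beta}3\Bigl(1-\frac1K\Bigr)^{2K/3}.$$
This can be made arbitrarily close to $1+\beta F(2/3)$.

Suppose instead that the game has value at most $\delta$, and take any allocation. If a handler $h$ of $u$ holds $s$ crowd objects that it accepts, put $a_h=s/K_u$. This handler survives with probability at most $e^{-a_h}$, so its crowd objects contribute at most $K_uF(a_h)$. Therefore
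$$\frac{ES}N\le\mathbb E\,\Psi(a_h,a_{h'}),\qquad\text{where }\ \Psi(a,a')=\beta F(a)+\beta F(a')+e^{-\min(a,a')}.$$

Replacing each $a_h$ by $\min(a_h,1)$ does not decrease $\Psi$. Rounding it down to a multiple of $1/M$, for a fixed large integer $M$, then decreases $\Psi$ by at most $2/M$. After these changes, $t(h)=\frac32a_h$ is at most $s/(2K_u/3)$. So $t$ is a loading, and its values lie in a finite set that depends only on $M$.

Apply Lemma 2 to $\Phi(t,t')=\Psi(2t/3,2t'/3)$, which takes values in $[0,2]$. To bound $\Phi^*$, we must bound $\mathbb E\,\Psi(A,B)$ for independent $A,B\in[0,1]$ with means at most $1/3$.

For all $a\ge0$ we have $1-e^{-a}\ge F(a)$ and $eF(a)\le1$. It follows that
$$1-e^{-\min(a,a')}\ge eF(a)F(a').$$
Put $x=\mathbb EF(A)$ and $y=\mathbb EF(B)$. By Jensen's inequality, both lie in $[0,F(1/3)]$. By independence,
$$\mathbb E\,\Psi(A,B)\le1+\beta(x+y)-exy .$$
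The right side is affine in each variable, so it is largest at a corner of the square. Since $\beta\le eF(1/3)$, its maximum is $1+\beta F(1/3)$. For large $M$ and small $\delta$, the ratio $ES/N$ therefore exceeds $1+\beta F(1/3)$ by at most an arbitrarily small amount.

As $\beta$ approaches $eF(1/3)$, the ratio of the two bounds approaches
$$\frac{1+eF(1/3)^2}{1+eF(1/3)F(2/3)}=\frac{1+e^{1/3}/9}{1+2/9}=\frac{9+e^{1/3}}{11}.\qquad∎$$

In particular, the decision version of DOH is strongly NP-complete even with identical values. Strong NP-completeness was another question raised in [1].

### 4.2 Generalized Assignment and Budgeted Allocation

In the *generalized assignment problem*, items with bin-dependent sizes and profits are packed into unit bins so as to maximize profit. In *maximum budgeted allocation*, each agent pays the smaller of its budget and the sum of its bids on the items it receives, and total revenue is maximized. Lemma 2 improves the bounds of [5] for both problems.

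**Corollary 2.** *For every $\epsilon>0$, it is NP-hard to approximate generalized assignment within $5/6+\epsilon$, and maximum budgeted allocation within $7/8+\epsilon$.*

*Proof.* Use the handlers and objects of Theorem 1. An object's profit or bid is zero on handlers that do not accept it, and inert objects otherwise keep their values.

For generalized assignment, give each volatile object of $u$ size $1$ and profit $\mu_u/2$. Give the inert objects positive sizes that sum to at most $1$. Then (5) holds for the profit, with $\Phi=1+(a+a')/2-aa'$. Here $\Phi(0,1)=3/2$ and $\Phi^*=5/4$.

For budgeted allocation, give each handler of $u$ the budget $\mu_u$, and let it bid $\mu_u$ on the volatile objects it accepts. Then (5) holds for the revenue, with $\Phi=1+a+a'-aa'$. Here $\Phi(0,1)=2$ and $\Phi^*=7/4$.

In both problems, equality in (5) is attained by using the matching of Lemma 1 and putting each inert object on an unmatched handler of its pair whenever there is one. The argument now ends as in Theorem 1. ∎

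## 5 Conclusions and Future Work

Given the Unique Games Theorem, and unless P = NP, the approximation scheme of [1] does not extend to arbitrarily many handlers. No polynomial-time algorithm guarantees a constant ratio above $5/6$, and identical values with very small risks still leave a loss of more than five percent. For polarized instances with two to six fleets, $5/6$ is exactly the limit.

Our algorithms apply only to polarized instances, so we have not determined the threshold for general DOH. Intermediate risks allow a handler to compromise between its objects, and we suspect that they make the problem no harder. It would be interesting to know whether $2(\sqrt2-1)$ is achievable on every instance. The exact thresholds for polarized instances with many fleets, and for identical values, also remain open.
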